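# Tight Bounds on Mini-batch Training for High-Dimensional Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When fetching a mini-batch is expensive, it is natural to spend more computation on each batch. This paper determines how much that can achieve in the worst case. A method adaptively selects $T$ batches of $b<n$ out of $n$ examples. It may use them for any number of gradient evaluations and exact proximal solves, as long as that number does not depend on the dimension. For convex $G$-Lipschitz losses with a minimizer of norm at most $R$, we prove that the optimal error in sufficiently high dimension is, up to universal constants,

$$GR\sqrt{1-\frac bn}\;\min\left\{\frac1{\sqrt{bT}},\ \frac{\sqrt n}{bT}\right\}.$$

One proximal solve per batch attains this rate. We also obtain matching bounds for regularized Lipschitz losses, and for smooth, strongly convex objectives with large condition number at high accuracy.

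## 1. INTRODUCTION

In large-scale training, reading a mini-batch and synchronizing the model can cost more than computing with the batch. Li, Zhang, Chen and Smola [10] therefore proposed to replace the gradient step by a *conservative subproblem*, which minimizes the batch loss plus a quadratic penalty. Under an assumption on Bregman divergences, they proved an $\mathcal O(1/\sqrt{bT})$ rate for $T$ batches of size $b$. Wang, Wang and Srebro [12] removed the assumption for Lipschitz losses.

This rate is optimal for a stream of fresh data. The objective in [10], however, is a finite sum, and a method may revisit its $n$ terms in overlapping batches of its own choosing. For single-example proximal queries, Woodworth and Srebro [14] determined the complexity up to a logarithm. Their hard instance splits into independent pairs of examples, so batches of size two solve it in one pass. Lower bounds for distributed optimization [2, 9] permit extensive local computation, but fix the placement of the data.

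This paper asks how many batches are needed when *both the batches and the local solver are free*. The extreme case is $b=n-1$, where each round can solve the problem exactly with one example left out. We show that the worst-case error is still of order $1/(nT)$.

The hard instance is a linear system with many levels. At each level, the missing examples leave the correct direction mixed with a wrong one. The next level accepts the mixture as a valid input and extends it by a tensor product. A local solver can thus reach every level in one round, yet a fixed fraction of the solution remains out of its reach for many rounds.

Our contributions are the following.

- We prove a lower bound for every $1\le b<n$. It covers randomized methods with adaptive batches and any dimension-independent budget of local oracle calls. The dimension may be exponential in $T$.
- We match it, without logarithmic factors, for Lipschitz and for regularized Lipschitz losses. The algorithm solves one conservative subproblem per batch.
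- For Lipschitz losses and $b\le n/2$, we conclude that the rate of [10] is optimal during the first pass. After $E\ge1$ passes it can be improved by a factor of order $\sqrt E$, and no more.
- For smooth losses with condition number $\kappa$, we show that relative error $\epsilon$ takes $\Theta\big(b^{-1}\sqrt{(n-b)\kappa}\,\log(1/\epsilon)\big)$ batches, provided $\kappa$ is large enough and $\epsilon\le\kappa^{-2}$.

## 2. LOWER BOUND

We consider the unconstrained problem

$$\phi_*=\min_{w\in\mathbb R^d}\phi(w),\qquad \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w), \tag{1}$$

with convex $\phi_i$. We write $w_*$ for a minimizer and $\phi_I$ for the average over a set $I$ of examples. Norms are Euclidean. We study three classes.

**Lipschitz.** Each $\phi_i=\ell_i$ is $G$-Lipschitz, and $\|w_*\|\le R$.

**Regularized.** Each $\phi_i=\ell_i+\frac\lambda2\|\cdot\|^2$, where $\ell_i$ is convex and $G$-Lipschitz and $\lambda>0$.

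**Smooth.** Each $\nabla\phi_i$ is $\beta$-Lipschitz and $\phi$ is $\lambda$-strongly convex. We put $\kappa=\beta/\lambda$.

### 2.1 Mini-Batch Methods

The method of [10] draws a uniformly random set $I_t$ of size $b$ and computes

$$w_t=\operatorname*{argmin}_w\Big[\phi_{I_t}(w)+\frac{\gamma_t}2\|w-w_{t-1}\|^2\Big]. \tag{2}$$

We allow much more. A *$(b,T,Q)$-method* runs for $T$ rounds. In round $t$ it selects a batch $I_t$ with $|I_t|\le b$ and makes oracle calls on it. A call specifies a center $x\in\mathbb R^d$, a coefficient $\gamma>0$ and weights $\theta_i\ge0$. It returns

$$w=\operatorname*{argmin}_{w'}\Big[\sum_{i\in I_t}\theta_i\phi_i(w')+\frac\gamma2\|w'-x\|^2\Big], \tag{3}$$

together with the value and a subgradient of every $\phi_i$, $i\in I_t$, at $w$. Zero weights give an ordinary gradient query at $x$.

The method makes at most $Q$ calls in total and outputs a point $\hat w$. Every decision may depend on all earlier answers and on a random seed. There is no restriction on memory, and queries need not lie in the span of earlier answers.

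### 2.2 A Hard Linear System

Fix integers $1\le r\le n$ and $P\ge1$, and reals $a>0$ and $0<q\le1$. Let $k=2P$. Let $z,e_1,\dots,e_n$ be an orthonormal basis of $\mathbb R^{n+1}$, and put

$$g=z+\frac1{\sqrt r}\sum_{i=1}^ne_i.$$

Every example will expose $g$, while only example $i$ exposes $e_i$. If a set $J$ of $r$ examples is missing, then removing the exposed directions from $g$ leaves $z+r^{-1/2}\sum_{j\in J}e_j$. This vector makes an angle of $45^\circ$ with $z$.

We repeat this ambiguity over $k$ levels. Define

$$\mathcal H_\ell=(\mathbb R^{n+1})^{\otimes\ell},\qquad \mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_k,$$

with $\mathcal H_0=\mathbb R$. For $u_\ell\in\mathcal H_\ell$ and $v\in\mathbb R^{n+1}$, let $u_\ell[v]\in\mathcal H_{\ell-1}$ be the contraction of the last factor with $v$. Thus $(y\otimes v')[v]=\langle v',v\rangle y$.

The unknown is $u=(u_1,\dots,u_k)\in\mathcal H$, and $u_0=a$ is a constant. Example $i$ consists of the equations

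$$\delta_\ell:=u_\ell[g]-qu_{\ell-1}=0,\qquad u_\ell[e_i]=0\qquad(1\le\ell\le k).$$

All examples are solved by $u^*_\ell=aq^\ell z^{\otimes\ell}$. We weight the equations so that their matrix $A_i$ satisfies

$$\|A_i(u-u^*)\|^2=\frac18\sum_{\ell=1}^k\Big(\frac rn\|\delta_\ell\|^2+\|u_\ell[e_i]\|^2\Big). \tag{4}$$

### 2.3 Theoretical Analysis

Our bounds are expressed through

$$\rho_T=\sqrt{\frac{n-b}{bT\max\{n,bT\}}}=\sqrt{1-\frac bn}\,\min\left\{\frac1{\sqrt{bT}},\frac{\sqrt n}{bT}\right\}.$$

**THEOREM 1.** *There are universal constants $c,C>0$ with the following property. Let $1\le b<n$ and $T,Q\ge1$. For each class below there is a dimension $d\le16(Q+1)(n+1)^{4T}$ in which every $(b,T,Q)$-method satisfies the stated bound on some instance with infinitely differentiable losses.*

*(a) Lipschitz class:* $\ \mathbf E\phi(\hat w)-\phi_*\ge c\,GR\rho_T$.

*(b) Regularized class:* $\ \mathbf E\phi(\hat w)-\phi_*\ge c\,G^2\rho_T^2/\lambda$.

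*(c) Smooth class with $\kappa\ge200n^2/(n-b)$, even for least-squares losses:*

$$\frac{\mathbf E\phi(\hat w)-\phi_*}{\phi(0)-\phi_*}\ge\frac c\kappa\exp\left(-\frac{C\,bT}{\sqrt{(n-b)\kappa}}\right).$$

The budget $Q$ affects only the dimension. The instances in (a) and (b) have gradient variance at most $G^2$, so these lower bounds also apply to the bounded-variance classes of [10].

### 2.4 Proof of Theorem 1

We use three lemmas, proved in the Appendix. The first bounds the spectrum of the system. The second shows that all points reachable from the batches have a large residual. The third extends this conclusion to arbitrary methods.

**LEMMA 1.** *We have $\|A_i\|\le1$ for every $i$. Moreover, for all $u\in\mathcal H$,*

$$\frac1n\sum_i\|A_iu\|^2\ge\frac{r(1-q)^2}{24n^2}\|u\|^2.$$

For a sequence of batches, define

$$V_t=\operatorname{span}\big(\{g\}\cup\{e_i:i\in I_t\}\big),\qquad
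W_t^\ell=\sum_{1\le t_1\le\dots\le t_\ell\le t}V_{t_1}\otimes\dots\otimes V_{t_\ell},$$

and let $W_t=W_t^1\oplus\dots\oplus W_t^k$. These subspaces increase with $t$.

**LEMMA 2.** *Suppose that $I_1,\dots,I_T$ can be cut into $P$ consecutive groups such that the union of each group misses at least $r$ examples. Let $\Lambda^2=\sum_{j=0}^{k-1}q^{2j}$. Then every $u\in W_T$ satisfies*

$$\frac1n\sum_i\|A_i(u-u^*)\|\ge\frac{a\sqrt r\,q^k}{8n\Lambda}. \tag{5}$$

Next we hide the system among many homogeneous copies. Let $N=\dim\mathcal H$ and $D=4(Q+1)N$. Fix a unit vector $f\in\mathbb R^D$, and let $O$ be a Haar-distributed orthogonal map of $\mathbb R^d=\mathcal H\otimes\mathbb R^D$. Put

$$\operatorname{res}_i(w)=\|(A_i\otimes \mathrm{Id})(Ow-u^*\otimes f)\|.$$

**LEMMA 3.** *Let $\phi_i(w)=\Psi(\operatorname{res}_i(w)^2)+\frac\nu2\|w\|^2$ be convex, where $\Psi$ is differentiable and $\nu\ge0$. Suppose that the hypothesis of Lemma 2 holds for every sequence of $T$ batches of size at most $b$. Then every $(b,T,Q)$-method satisfies*

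$$\mathbf E\,\frac1n\sum_i\operatorname{res}_i(\hat w)\ge\frac{a\sqrt r\,q^k}{16n\Lambda}, \tag{6}$$

*where the expectation is over $O$ and the seed.*

PROOF OF THEOREM 1. It suffices to prove the bounds on average over $O$. We choose $r$ and $P$ as follows.

- If $b>n/2$, take $r=n-b$ and $P=T$.
- If $b\le n/2$, take $r=\lceil n/2\rceil$ and $P=\lceil T/\lfloor n/(2b)\rfloor\rceil$. Each group consists of at most $\lfloor n/(2b)\rfloor$ batches.

In both cases the hypothesis of Lemma 2 holds for every sequence of batches, and

$$r\ge(n-b)/2,\qquad P\le T,\qquad nP\le n+4bT. \tag{7}$$

Since $N\le2(n+1)^{2P}$, the dimension $d=ND$ is as claimed.

*Part (a).* Take $q=1$ and $a=R/\sqrt k$, so that $\|u^*\|=R$ and $\Lambda=\sqrt k$. By (6), the expected mean residual is at least $R\sqrt r/(32nP)$. If $n\le2bT$, then (7) bounds this below by

$$\frac{R\sqrt{n-b}}{272\,bT}\ge\frac{R\rho_T}{272}.$$

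If $n>2bT$, we instead build the system for $n'=2bT$ examples, where $r=bT$ and $P=1$. We fill the $n$ positions with copies of these examples, using each at least $\lfloor n/n'\rfloor\ge n/(2n')$ times. A call on $b$ positions is a call on at most $b$ distinct examples. Hence the expected mean residual is at least

$$\frac12\cdot\frac{R\sqrt{bT}}{64\,bT}\ge\frac{R\rho_T}{128}.$$

In either case let $\ell_i=G\big(\sqrt{\operatorname{res}_i^2+\eta^2}-\eta\big)$ with $\eta>0$. These losses are convex and infinitely differentiable, and they are $G$-Lipschitz by Lemma 1. They are nonnegative and vanish at $O^\top(u^*\otimes f)$, which has norm $R$. Since $\ell_i\ge G(\operatorname{res}_i-\eta)$, a small enough $\eta$ gives

$$\mathbf E\,\frac1n\sum_i\ell_i(\hat w)\ge\frac{GR\rho_T}{300}. \tag{8}$$

*Part (b).* Add $\frac\lambda2\|w\|^2$ to these losses. Lemma 3 still gives (8), and $\phi_*\le\lambda R^2/2$. Choosing $R=G\rho_T/(300\lambda)$ proves the claim.

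*Part (c).* Take $a=1$, $q=1-5n/\sqrt{r\kappa}$ and $\phi_i=\frac\beta2\operatorname{res}_i^2$. By (7) we have $\kappa\ge100n^2/r$, so $q\ge1/2$ and $\kappa\ge100r$. Lemma 1 shows that the losses are $\beta$-smooth and that their average is $\lambda$-strongly convex.

We have $\phi_*=0$, $\phi(0)=\beta rq^2/(16n)$ and $\Lambda^2\le1/(1-q)$. Jensen's inequality and (6) give

$$\frac{\mathbf E\phi(\hat w)}{\phi(0)}\ge\frac{(1-q)q^{2k}}{32n}=\frac{5q^{4P}}{32\sqrt{r\kappa}}\ge\frac{q^{4P}}\kappa.$$

Finally, $q\ge e^{-2(1-q)}$ and (7) yield

$$q^{4P}\ge\exp\Big(-\frac{40nP}{\sqrt{r\kappa}}\Big)\ge\exp\Big(-4-\frac{230\,bT}{\sqrt{(n-b)\kappa}}\Big).\qquad\square$$

## 3. ALGORITHM

We now match the lower bound with one call per batch. Progress is measured by the Moreau envelope

$$M_\mu(x)=\min_w\Big[\phi(w)+\frac1{2\mu}\|w-x\|^2\Big]. \tag{9}$$

### 3.1 Training with Fresh Partitions

One phase applies Point-SAGA [5] to problem (9), treating each block of a random partition as a single component. The minimizer of (9) is determined before the partition is drawn. The variance of the block subgradients at that point therefore shrinks with the block size, however often the blocks are reused.

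Write $m=\lceil n/b\rceil$, so that $2\le m\le2n/b$.

> **Algorithm 1** One phase
>
> **Input:** center $x$, parameter $\mu>0$, number of steps $K$
>
> 1. Draw a uniformly random partition $B_1,\dots,B_m$ of the examples, with all blocks but the last of size $b$.
> 2. Let $F_j(w)=\frac mn\sum_{i\in B_j}\phi_i(w)+\frac1{2\mu}\|w-x\|^2$. Set $w_0=x$ and $v_1=\dots=v_m=0$.
> 3. For $t=1,\dots,K$, draw $j$ uniformly, put $\gamma_t=t/(2\mu)$ and $\bar v=\frac1m\sum_{j'}v_{j'}$, and compute
> $$y=w_{t-1}+\frac{v_j-\bar v}{\gamma_t},\qquad w_t=\operatorname*{argmin}_w\Big[F_j(w)+\frac{\gamma_t}2\|w-y\|^2\Big],\qquad v_j\leftarrow\gamma_t(y-w_t).$$
> 4. Return $w_K$.

The two quadratic terms in step 3 combine into one, so each step is a single call of the form (3). The full method runs several phases with decreasing $\mu$. For the Lipschitz and regularized classes it ends with the original update (2), which turns a bound on the envelope into a bound on $\phi$.

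### 3.2 Theoretical Analysis

**THEOREM 2.** *Let $1\le b<n$. There are methods that know the class parameters, make one call per batch, and have the following guarantees in every dimension. All constants are universal.*

*(a) Lipschitz class: for every $T\ge1$, $T$ batches give $\mathbf E\phi(\hat w)-\phi_*=\mathcal O(GR\rho_T)$.*

*(b) Regularized class: for every $T\ge1$, $T$ batches give $\mathbf E\phi(\hat w)-\phi_*=\mathcal O(G^2\rho_T^2/\lambda)$.*

*(c) Smooth class: for $0<\epsilon\le1/2$, we obtain $\mathbf E\phi(\hat w)-\phi_*\le\epsilon(\phi(0)-\phi_*)$ with*

$$T=\mathcal O\left(\frac{n\log(2\kappa)+\sqrt{(n-b)\kappa}}b\,\log\frac1\epsilon\right).$$

Parts (a) and (b) match Theorem 1 for all $n$, $b$ and $T$. They use only the minimizer returned by (3). Part (c) matches Theorem 1 when $\kappa/\log^2(2\kappa)\ge200n^2/(n-b)$ and $\epsilon\le\kappa^{-2}$.

### 3.3 Proof of Theorem 2

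We need one lemma for a phase and one for the final stage. Both are proved in the Appendix.

**LEMMA 4.** *Let $\bar x$ be the minimizer in (9). Choose $h_i\in\partial\phi_i(\bar x)$ with mean $\bar h=(x-\bar x)/\mu$, and put $\sigma^2=\frac1n\sum_i\|h_i-\bar h\|^2$. If $K\ge5m$, then Algorithm 1 satisfies*

$$\mathbf E M_{\mu/8}(w_K)\le M_\mu(x)+\frac{128\,\mu(n-b)\sigma^2}{b^2K^2}.$$

**LEMMA 5.** *Let $\phi_i=\ell_i+\frac\lambda2\|\cdot\|^2$, where $\lambda\ge0$ and each $\ell_i$ is convex and $G$-Lipschitz. Run (2) for $K$ steps from $x$ with constant $\gamma>0$, and let $\hat w$ be the average of $w_1,\dots,w_K$. Then, for every fixed $w$,*

$$\mathbf E\phi(\hat w)\le\phi(w)+\frac\gamma{2K}\|w-x\|^2+\frac{2G^2(n-b)}{(\gamma+\lambda)nb}.$$

*In particular, $\gamma=K/\mu$ gives $\mathbf E\phi(\hat w)\le M_\mu(x)+2\mu G^2(n-b)/(nbK)$.*

PROOF OF THEOREM 2. In the first two classes $\sigma\le G$. We claim that, given any $x$ and $\mu$, at most $T$ calls produce a point with

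$$\mathbf E\phi(\hat w)\le M_\mu(x)+C_0\,\mu G^2\rho_T^2,\qquad C_0=6000. \tag{10}$$

If $T<20m$, then $bT\le40n$, and Lemma 5 with $K=T$ proves the claim.

Otherwise let $S\ge1$ be the largest integer with $10m2^S\le T$. For $s=0,\dots,S-1$, run Algorithm 1 with

$$\mu_s=8^{-s}\mu,\qquad K_s=5m2^{S-s}.$$

The first phase is centered at $x$, and each later one at the previous output. From the last output, apply Lemma 5 with $K=m$ and parameter $8^{-S}\mu$. This takes at most $T$ calls.

Since $K_0>T/4$ and $2^{-S}<20m/T$, the error terms of Lemmas 4 and 5 sum to at most

$$\frac{128\mu G^2(n-b)}{b^2K_0^2}\sum_{s\ge0}2^{-s}+\frac{2\mu4^{-S}G^2(n-b)}{nbm}\le(4096+1600)\frac{\mu G^2(n-b)}{b^2T^2}.$$

As $bT\ge n$, this proves (10).

*Part (a).* We have $M_\mu(0)\le\phi_*+R^2/(2\mu)$. Apply (10) with $x=0$ and $\mu=R/(G\rho_T)$.

*Part (b).* Strong convexity gives

$$M_\mu(x)-\phi_*\le\frac{\|x-w_*\|^2}{2\mu}\le\frac{\phi(x)-\phi_*}{\lambda\mu}. \tag{11}$$

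Obtain $x_0$ by one step of (2) from the origin with $\gamma=\lambda\rho_1^2$. Since $\|w_*\|\le G/\lambda$, Lemma 5 bounds its expected error by $3G^2\rho_1^2/\lambda$.

For $s\ge1$, obtain $x_s$ from $x_{s-1}$ by (10), with $2^s$ calls and $\mu=8/\lambda$. The expected errors $\Delta_s$ satisfy

$$\Delta_s\le\Delta_{s-1}/8+8C_0G^2\rho_{2^s}^2/\lambda.$$

The sequence $t\rho_t$ is nondecreasing, so induction gives $\Delta_s\le16C_0G^2\rho_{2^s}^2/\lambda$. Stop at the largest $s$ with $2^{s+1}-1\le T$. Then $2^s>T/4$, and hence $\rho_{2^s}\le4\rho_T$.

*Part (c).* It suffices to halve, in expectation, the error $\Delta=\phi(x_0)-\phi_*$ of a given point. Compute all gradients at $x_0$ using $m$ batches. As in [7], replace each loss by

$$\phi_i(w)-\langle\nabla\phi_i(x_0)-\nabla\phi(x_0),w\rangle.$$

This preserves $\phi$ and only shifts the centers in (3).

Convexity and smoothness imply the standard inequality $\frac1n\sum_i\|\nabla\phi_i(w)-\nabla\phi_i(w_*)\|^2\le2\beta(\phi(w)-\phi_*)$. For the modified losses, the variance in Lemma 4 therefore obeys

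$$\sigma^2\le\frac1n\sum_i\|\nabla\phi_i(\bar x)-\nabla\phi_i(x_0)\|^2\le4\beta\big(M_\mu(x)-\phi_*+\Delta\big).$$

Let $S=1+\lceil\log_8\kappa\rceil$ and $\mu_s=8^{S-s}/\beta$. For $s<S$, obtain $x_{s+1}$ by Algorithm 1 with center $x_s$, parameter $\mu_s$ and

$$K_s=5m+\left\lceil64\cdot2^{-s}\sqrt{\beta\mu_0(n-b)}\,/\,b\right\rceil.$$

Put $Y_s=M_{\mu_s}(x_s)-\phi_*+\Delta$. Lemma 4 gives $\mathbf EY_{s+1}\le(1+2^{-s}/8)\mathbf EY_s$, and (11) gives $Y_0\le9\Delta/8$. Hence $\mathbf EY_S\le\frac98e^{1/4}\Delta\le\frac32\Delta$.

A full gradient step takes $m$ further batches and satisfies

$$\phi\big(x_S-\nabla\phi(x_S)/\beta\big)\le\phi(x_S)-\frac{\|\nabla\phi(x_S)\|^2}{2\beta}\le M_{1/\beta}(x_S).$$

Its expected error is therefore at most $\Delta/2$. Since $\beta\mu_0\le64\kappa$, the total cost is $\mathcal O\big(mS+\sqrt{(n-b)\kappa}/b\big)$. Repeating the procedure $\lceil\log_2(1/\epsilon)\rceil$ times completes the proof. $\square$

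## 4. PRACTICAL CONSIDERATIONS

### 4.1 Choice of Local Solver

Theorem 1 covers exact solves, a fixed number of gradient steps per batch, and the averaging of such solutions across machines that share a batch. It also covers their combinations with momentum, variance reduction and adaptive example selection.

For Lipschitz losses and $b\le n/2$, a simple local solver is already optimal. Run the method of Theorem 2(a) with batch size one for $bT$ steps. Its indices do not depend on the oracle answers, so they can be fetched $b$ at a time. The error is $\mathcal O(GR\rho_T)$. In the worst case, further local work thus improves on one proximal step per fetched example by at most a constant factor.

### 4.2 Scope of the Lower Bound

The dimension must grow with $Q$. For least squares, $d+1$ calls per batch reveal the losses completely, and one pass then suffices. In particular, Theorem 1 does not cover solvers that sweep all $d$ coordinates, such as the coordinate descent variant in [10]. We do not know whether a dimension polynomial in $n$, $T$ and $Q$ would suffice.

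Each example in our construction is a large block of equations. Losses that depend on a single linear prediction may admit better rates.

## 5. RELATED WORK AND DISCUSSION

The closest result is that of Woodworth and Srebro [14]. For small $\epsilon$, they show that Lipschitz finite sums need $\Omega(n+\sqrt nGR/\epsilon)$ single-example calls, and that $\mathcal O(n\log(1/\epsilon)+\sqrt nGR/\epsilon)$ suffice. They also raise the possibility of stronger oracles. Our lower bound permits joint solves and charges only for changing the batch. Arjevani and Shamir [2] and Lee et al. [9] prove multi-round lower bounds with extensive local computation, for a fixed data placement and methods that obey a span rule.

Among upper bounds, [12] gives the rates $GR/\sqrt{bT}$ and $G^2/(\lambda bT)$ for update (2). Applying [14] to the blocks of a fixed partition gives the leading term $GR\sqrt{n/b}/T$ with one solve per batch. Theorem 2 improves that term by a factor $\sqrt{nb/(n-b)}$. For smooth losses, mini-batch Katyusha [1] has a linear speedup up to $b\approx\sqrt n$. Wang and Zhang [13] combine mini-batch proximal steps with variance reduction, with guarantees that depend on the effective dimension of the data.

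Several ingredients of our proofs are borrowed. Lemma 5 is the stability argument of [12], adapted to sampling without replacement. The $\mathcal O(1/K^2)$ estimate for Point-SAGA inside Lemma 4 is due to Condat, Gasanov and Richtárik [4]; we reprove the form we need. Tightening a penalty in phases resembles the localization method of [6]. A single level of our linear system is a span program for the AND function, in the sense of [8]. The gradual exposure of a random rotation in Lemma 3 follows the approach of lower bounds for matrix-vector queries [3, 11]. To our knowledge, the tensor construction and its certificate in Lemma 2 are new.

**Conclusion.** For Lipschitz and regularized Lipschitz finite sums in high dimension, we determined the optimal error for every batch size $b<n$ and every number of batches. Apart from the factor $1-b/n$, it depends on $b$ and $T$ only through the number $bT$ of examples fetched. One conservative subproblem per batch attains it, and no dimension-independent number of additional calls changes its order.

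## 6. REFERENCES

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2018.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

[4] L. Condat, E. Gasanov, and P. Richtárik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.

[5] A. Defazio. A simple practical accelerated method for finite sums. In *NIPS*, 2016.

[6] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

[7] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[8] M. Karchmer and A. Wigderson. On span programs. In *Structure in Complexity Theory*, 1993.

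[9] J. D. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

[10] M. Li, T. Zhang, Y. Chen, and A. J. Smola. Efficient mini-batch training for stochastic optimization. In *KDD*, 2014.

[11] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[12] J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. In *COLT*, 2017.

[13] J. Wang and T. Zhang. Improved optimization of finite sums with minibatch stochastic variance reduced proximal iterations. arXiv:1706.07001, 2017.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

## APPENDIX

Expanding the last factor of $u_\ell$ in the basis $z,e_1,\dots,e_n$ gives an identity that we use twice:

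$$u_\ell-qu_{\ell-1}\otimes z=\delta_\ell\otimes z+\sum_{i=1}^nu_\ell[e_i]\otimes\Big(e_i-\frac z{\sqrt r}\Big). \tag{12}$$

PROOF OF LEMMA 1. The quantity $\|A_iu\|^2$ is the right side of (4) with $u_0=0$. We adopt that convention in this proof. Since $\|g\|^2=1+n/r$,

$$\sum_\ell\|\delta_\ell\|^2\le2(\|g\|^2+1)\|u\|^2\le\frac{6n}r\|u\|^2.$$

Thus $\|A_iu\|^2\le\frac78\|u\|^2$.

By (12) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|u_\ell-qu_{\ell-1}\otimes z\|^2&=\Big\|\delta_\ell-\frac1{\sqrt r}\sum_iu_\ell[e_i]\Big\|^2+\sum_i\|u_\ell[e_i]\|^2\\&\le\frac{3n}r\Big(r\|\delta_\ell\|^2+\sum_i\|u_\ell[e_i]\|^2\Big).\end{aligned}$$

Sum over $\ell$. The right side becomes $\frac{24n}r\sum_i\|A_iu\|^2$. The left side is at least $(1-q)^2\|u\|^2$, because the map $u\mapsto(u_{\ell-1}\otimes z)_\ell$ has norm at most one. $\square$

PROOF OF LEMMA 2. We construct a vector orthogonal to $W_T^k$ and carry it back through the levels.

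For each group $p\in\{1,\dots,P\}$, choose a set $J_p$ of exactly $r$ examples that it misses. Define

$$z_p^\pm=\frac12\Big(z\pm\frac1{\sqrt r}\sum_{j\in J_p}e_j\Big).$$

These two vectors are orthogonal, and $\|z_p^\pm\|^2=\langle z_p^\pm,z\rangle=1/2$. Moreover, $z_p^-\perp V_t$ whenever round $t$ belongs to group $p$.

For a sign string $\omega\in\{+,-\}^\ell$, let

$$z^\omega=z_{p_1}^{\omega_1}\otimes\dots\otimes z_{p_\ell}^{\omega_\ell},\qquad p_j=\min\big\{P,\ 1+\#\{j'<j:\omega_{j'}=-\}\big\}.$$

Thus each minus sign advances to the next group. Two distinct strings of the same length use the same group at their first disagreement. Hence the vectors $z^\omega$ of length $\ell$ are orthogonal, each with squared norm $2^{-\ell}$.

Let $\pi(\omega)$ be the probability that extending $\omega$ by independent fair signs to length $k=2P$ produces at least $P$ minus signs. Set

$$y_\ell=\sum_{\omega\in\{+,-\}^\ell}\pi(\omega)z^\omega\qquad(0\le\ell\le k).$$

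These vectors have four properties.

(i) *$y_0\ge1/2$ and $\|y_\ell\|\le1$.* The first bound follows from the symmetry of the binomial distribution, and the second from orthogonality.

(ii) *$y_\ell[z]=y_{\ell-1}$.* This holds because $\pi(\omega)=\frac12\pi(\omega+)+\frac12\pi(\omega-)$.

(iii) *$\|y_\ell[e_i-z/\sqrt r]\|\le1/\sqrt r$.* Indeed,

$$\Big\langle z_p^\pm,\ e_i-\frac z{\sqrt r}\Big\rangle=\frac{\pm\mathbf 1_{\{i\in J_p\}}-1}{2\sqrt r},$$

and the absolute values of these two numbers sum to $1/\sqrt r$. The contraction is therefore a combination of the orthogonal vectors $z^\omega$ of length $\ell-1$, with coefficients at most $1/\sqrt r$ in absolute value.

(iv) *$y_k\perp W_T^k$.* Take a string $\omega$ of length $k$ with $\pi(\omega)\ne0$, and let $j_1<\dots<j_P$ be the positions of its first $P$ minus signs. The factor of $z^\omega$ at position $j_p$ is $z_p^-$. Now take any $t_1\le\dots\le t_k$. The map that sends $p$ to the group of round $t_{j_p}$ is a nondecreasing map of $\{1,\dots,P\}$ into itself, so it has a fixed point $p$. For this $p$ we have $z_p^-\perp V_{t_{j_p}}$. Thus $z^\omega\perp V_{t_1}\otimes\dots\otimes V_{t_k}$.

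Pair (12) with $y_\ell$. Properties (i)–(iii) give

$$\begin{aligned}\big|\langle y_\ell,u_\ell\rangle-q\langle y_{\ell-1},u_{\ell-1}\rangle\big|&\le\|\delta_\ell\|+\frac1{\sqrt r}\sum_i\|u_\ell[e_i]\|\\&\le\frac1{\sqrt r}\sum_i\Big(\sqrt{\frac rn}\,\|\delta_\ell\|+\|u_\ell[e_i]\|\Big).\end{aligned}$$

Multiply by $q^{k-\ell}$ and sum over $\ell$. The signed terms on the left telescope to $\langle y_k,u_k\rangle-q^ky_0a$. For $u\in W_T$, the first of these terms vanishes by (iv). On the right, apply the Cauchy–Schwarz inequality and (4) for each $i$. We obtain

$$\frac{aq^k}2\le\frac{4\Lambda}{\sqrt r}\sum_i\|A_i(u-u^*)\|,$$

which is (5). $\square$

PROOF OF LEMMA 3. *Invariance.* We first show that

$$A_i^\top A_i(u-u^*)\in W_t\qquad\text{for }u\in W_t,\ i\in I_t. \tag{13}$$

Put $W_t^0=\mathbb R$ and $\delta_{k+1}=0$. Contraction maps $W_t^\ell$ into $W_t^{\ell-1}$, so $\delta_\ell$ and $u_\ell[e_i]$ lie in $W_t^{\ell-1}$. Level $\ell$ of the gradient of (4) is a linear combination of $\delta_\ell\otimes g$, $\delta_{\ell+1}$ and $u_\ell[e_i]\otimes e_i$. All three lie in $W_t^\ell$, because $W_t^{\ell-1}\otimes V_t\subseteq W_t^\ell$.

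*Exposing the rotation.* Fix the seed of the method. We maintain a subspace $E\subseteq\mathbb R^D$, initially zero. During round $t$, the exposed information is the restriction of $O^\top$ to

$$U=W_t\otimes f+\mathcal H\otimes E.$$

We extend this restriction whenever a new batch enlarges $W_t$.

When the method submits a center $x$, let $x'$ be its component orthogonal to $O^\top U$. If $x'\ne0$, we expose $\xi=Ox'/\|x'\|$. We view $\xi$ as an $N\times D$ matrix, add its rows to $E$, and expose $O^\top$ on the enlarged $U$. Afterwards $Ox\in U$. We treat the output $\hat w$ in the same way, so $E$ is enlarged at most $Q+1$ times.

The exposed information determines every oracle answer. Indeed, by (13), in the coordinates $Ow$ the gradient of each loss in the batch maps $U$ into $U$. At the minimizer of (3) over $U$, the gradient of its objective lies in both $U$ and $U^\perp$. This point is therefore the unconstrained minimizer. The returned point and gradients are images under $O^\top$ of known vectors in $U$, and the values are known as well.

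Each exposure evaluates $O$ or $O^\top$ at vectors determined by earlier exposures. By induction and invariance of the Haar measure, the conditional law of $O$ is uniform among the orthogonal maps that agree with what has been exposed. In particular, each $\xi$ is conditionally uniform on the unit sphere of the current $U^\perp$.

*The subspace $E$ stays far from $f$.* Consider one enlargement with $f\notin E$. Let $\hat f$ be the normalized component of $f$ orthogonal to $E$. Then

$$U^\perp=(W_t^\perp\otimes\hat f)\oplus\big(\mathcal H\otimes(E+\mathbb Rf)^\perp\big).$$

Up to a scalar, $\xi$ is thus distributed as $\zeta\hat f^\top+Z$. Here $\zeta$ is standard Gaussian on $W_t^\perp$. Independently, $Z$ has $N$ independent standard Gaussian rows in $(E+\mathbb Rf)^\perp$, a space of dimension $D'=D-\dim E-1$.

The rows of $\xi$ are orthogonal to $E$. The fraction by which $\operatorname{dist}(f,E)^2$ decreases is therefore the squared projection of $\hat f$ onto their span, namely

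$$\zeta^\top(\zeta\zeta^\top+ZZ^\top)^{-1}\zeta\le\zeta^\top(ZZ^\top)^{-1}\zeta.$$

The inverse Wishart identity $\mathbf E(ZZ^\top)^{-1}=\mathrm{Id}/(D'-N-1)$, together with $\dim E\le QN$, bounds the expectation of this fraction by

$$\frac N{D-(Q+1)N-2}\le\frac1{2(Q+1)}.$$

Since the distance starts at one, the final subspace satisfies $\mathbf E\operatorname{dist}(f,E)\ge\mathbf E\operatorname{dist}(f,E)^2\ge1/2$.

*The output.* Write $O\hat w=u\otimes f+Y$ with $u\in W_T$ and $Y\in\mathcal H\otimes E$. Projecting the second tensor factor onto $E^\perp$ gives

$$\operatorname{res}_i(\hat w)\ge\|A_i(u-u^*)\|\operatorname{dist}(f,E).$$

Average over $i$, apply Lemma 2 to the realized batches, and take expectations. $\square$

PROOF OF LEMMA 4. The vectors $h_i$ exist by the optimality condition for (9), and they do not depend on the partition. Put

$$v_j^*=\frac mn\sum_{i\in B_j}h_i-\bar h\in\partial F_j(\bar x),$$

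so that $\sum_jv_j^*=0$. Let $\Gamma_t$ be the value of $\sum_j\|v_j-v_j^*\|^2$ after step $t$.

The updated vector $v_j^+$ lies in $\partial F_j(w_t)$, and

$$\gamma_t(w_t-\bar x)+(v_j^+-v_j^*)=\gamma_t(w_{t-1}-\bar x)+(v_j-v_j^*-\bar v).$$

Since $F_j$ is $1/\mu$-strongly convex, the squared norm of the left side is at least

$$(\gamma_t^2+2\gamma_t/\mu)\|w_t-\bar x\|^2+\|v_j^+-v_j^*\|^2.$$

The last term on the right side has mean zero over $j$. The expected squared norm of that side is therefore at most $\gamma_t^2\|w_{t-1}-\bar x\|^2+\Gamma_{t-1}/m$. We also have

$$\mathbf E_j\Gamma_t=(1-1/m)\Gamma_{t-1}+\mathbf E_j\|v_j^+-v_j^*\|^2,\qquad\gamma_t^2+2\gamma_t/\mu\ge\gamma_{t+1}^2.$$

Consequently $\gamma_{t+1}^2\|w_t-\bar x\|^2+\Gamma_t$ is nonincreasing in expectation, and

$$\mathbf E\|w_K-\bar x\|^2\le\frac{\|x-\bar x\|^2+4\mu^2\,\mathbf E\Gamma_0}{K^2}. \tag{14}$$

To bound $\mathbf E\Gamma_0$, write

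$$v_j^*=\frac mn\sum_{i\in B_j}(h_i-\bar h)+\Big(\frac{m|B_j|}n-1\Big)\bar h.$$

The coefficient of $\bar h$ in the last term lies in $[-1,1]$. The sum has mean zero and second moment $|B_j|(n-|B_j|)\sigma^2/(n-1)$, by the variance formula for sampling without replacement [10, Lemma 2].

The quantity $\sum_j|B_j|(n-|B_j|)$ counts ordered pairs of examples in different blocks. One block has size $b$, so this count is at most $n(n-1)-b(b-1)\le2(n-b)(n-1)$. Using $m\le2n/b$, we get

$$\mathbf E\Gamma_0\le\frac{8(n-b)\sigma^2}{b^2}+\frac{m\|x-\bar x\|^2}{\mu^2}.$$

Now $M_{\mu/8}(w_K)\le\phi(\bar x)+\frac4\mu\|w_K-\bar x\|^2$, so (14) gives

$$\mathbf EM_{\mu/8}(w_K)\le\phi(\bar x)+\frac{20m}{\mu K^2}\|x-\bar x\|^2+\frac{128\mu(n-b)\sigma^2}{b^2K^2}.$$

Since $K\ge5m$ and $m\ge2$, we have $20m/K^2\le1/2$. The first two terms therefore sum to at most $M_\mu(x)$. $\square$

PROOF OF LEMMA 5. Condition on $w_{t-1}$, and let $w(I)$ be the result of (2) on batch $I$. Choose $i\in I$ and $j\notin I$ uniformly, and put $I'=(I\setminus\{i\})\cup\{j\}$.

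The objectives for $I$ and $I'$ are $(\gamma+\lambda)$-strongly convex and differ by a $2G/b$-Lipschitz function. Hence

$$\|w(I)-w(I')\|\le\frac{2G}{(\gamma+\lambda)b}.$$

The pairs $(I,i)$ and $(I',j)$ have the same law. Also $\phi-\phi_I=\frac{n-b}n(\ell_{I^c}-\ell_I)$, where subscripts again denote averages. It follows that

$$\mathbf E\big[\phi(w(I))-\phi_I(w(I))\big]=\frac{n-b}n\,\mathbf E\big[\ell_j(w(I))-\ell_j(w(I'))\big]\le\frac{2G^2(n-b)}{(\gamma+\lambda)nb}.$$

Optimality of $w_t$ in (2) gives

$$\phi_{I_t}(w_t)-\phi_{I_t}(w)\le\frac\gamma2\big(\|w_{t-1}-w\|^2-\|w_t-w\|^2\big).$$

Take expectations, add the two bounds, and average over $t=1,\dots,K$. Convexity of $\phi$ yields the first claim. The second follows by taking $w$ to be the minimizer in (9). $\square$
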